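# Exact Search of Logarithmically Sparse Binary Vectors with Non-Negative Real Weights in Sublinear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the largest entry of $Ax$ be found without looking at most rows of $A$, when $A$ is a fixed binary matrix and the query $x$ consists of real numbers of unlimited precision? We show that it can if the $m$ rows and the query each have $O(\log m)$ non-zero entries and $x$ is non-negative. The number of columns is unrestricted. If there are only $O(\log m)$ columns, $x$ may be any real vector.

For every $\varepsilon>0$, randomized pre-processing on a real RAM takes expected time $O(m^{1+\varepsilon})$. With high probability, it yields an index that answers all such queries exactly and deterministically in time $O(m^{1-\delta})$. The constant $\delta>0$ is small, and depends only on $\varepsilon$ and the constant in the logarithmic bound. No distribution and no gap between scores is assumed. As one consequence, every binary code of constant rate can be pre-processed for exact soft-decision maximum-likelihood decoding that is exponentially faster than exhaustive search.

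## 1 Introduction

When a line of a play is compared with a proverb, should a shared "the" count for as much as a shared "sluggard"? Surely not. Retrieval systems give each word a weight, rank dictionary entries by the total weight of the words they share with the query, and correct for the length of each entry. The dictionary is still a sparse binary matrix, but the query is now a vector of real numbers.

Levchenko, Ma, Xiao and Zhang [17] gave an exact algorithm for such searches, which adds up tree-shaped inverted lists and prunes the sum. They observed that it can take time linear in the dictionary size $m$ when nothing matches, even with unit weights and only $2\lg m$ words per query. They left this worst case as future work, and for uneven weights they pointed to sampling.

We obtain a polynomial saving in the worst case at this sparsity, for all non-negative real weights at once. The difficulty with real weights is one of scale. The best row may beat most of the dictionary by a margin that is arbitrarily small compared with the weights, so no precision fixed in advance is enough. Our main observation is that binary vectors satisfy many short additive relations. These relations let a query jump, in one step, to the scale at which the best rows separate from the rest.

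### 1.1 Problem Description

Let $A$ be a binary $m\times n$ matrix, and let each row $A_i$ carry a real *offset* $b_i$. A query consists of a vector $x\in\mathbb R^n$, given by its non-zero entries, and a real number $\lambda$. The *score* of row $i$ is
$$A_ix+\lambda b_i .$$
The problem of [17] is to list the rows of score at least $t$ when $x$ is binary and $\lambda=0$.

We work on a real RAM in which a column name fits in a word. Queries use only arithmetic and comparisons on real numbers. Pre-processing may also use square roots, logarithms and random numbers.

**Theorem 1.** *Fix $c\ge1$ and $0<\varepsilon\le 1/2$, and consider either of two settings.*

- *Narrow: $n\le c\lg m$, and $x$ is any real vector.*
- *Sparse: $n$ is arbitrary, every row has at most $c\lg m$ ones, and $x$ is non-negative with at most $c\lg m$ non-zero entries.*

*There is a constant $\delta=\delta(c,\varepsilon)>0$ and a randomized algorithm that builds an index of size $O(m^{1+\varepsilon})$ in expected time $O(m^{1+\varepsilon})$. With probability at least $1-1/m$, the following holds for all queries simultaneously. A deterministic algorithm finds a row of maximum score in time $O(m^{1-\delta})$. Given $t$, it lists the $r$ rows of score at least $t$ in time $O(m^{1-\delta}+rm^{\varepsilon})$.*

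*In the narrow setting, $\delta\ge(\varepsilon/c)^{O(1)}$. In the sparse setting, $1/\delta\le\exp\exp\exp(O(c/\varepsilon))$.*

### 1.2 Other Applications

Offsets account for length normalization. Give column $j$ a weight $w_j\ge0$, and let $\ell_i$ be the Euclidean length of the weighted row $i$. Its cosine with a query $q\ge0$ is at least $t$ exactly when $\sum_jA_{ij}w_jq_j-t\|q\|\ell_i\ge0$. Likewise, sets $X$ and $y$ have weighted Jaccard similarity at least $t$ exactly when $(1+t)w(X\cap y)-tw(y)\ge tw(X)$. For rows and queries of logarithmic size, Theorem 1 answers both threshold queries, with $t$ chosen at query time.

In decoding, the rows are the words of a binary code of length $n$ and rate $R$, so $m=2^{Rn}$. For a memoryless channel, let $x$ be the vector of log-likelihood ratios, assumed finite. A most likely codeword maximizes $A_ix$, and offsets can hold the logarithms of prior probabilities. For constant $R$, after pre-processing, every received word is decoded exactly in time $O(m^{1-\delta})$, where $\delta\ge(\varepsilon R)^{O(1)}$. The code need not be linear or have any other structure.

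In product quantization [15], the squared distance from a real query to a compressed vector is a sum of real table entries, one per codebook. With $O(\log m)$ codebooks of constant size, use one column per codebook entry. The narrow setting then gives the exact nearest compressed vector.

### 1.3 Related Work

Pruning methods for inverted indexes [8, 17] are exact, but take linear time in the worst case. The sampling method of Cohen and Lewis [11] allows real weights, but its cost grows with the total score of all rows. Geometric structures give query time about $m^{1-1/\lfloor n/2\rfloor}$ in near-linear space for fixed $n$ [20], or fast queries in space $m^{O(n)}$ [22]. At $n=\Theta(\log m)$, the first saving vanishes and the second space bound is superpolynomial. For decoding arbitrary codes, the recent method of Ly, Soljanin and Schleppy [19] saves a factor logarithmic in $m$.

Two features of our problem keep other known techniques from applying.

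**No Gap** Hashing and filtering methods [1, 5, 10] save a polynomial factor when the desired rows are separated from most others by a constant factor. Here almost all rows may be nearly tied.

**Unlimited Precision** Chan [9] obtained near-linear space and query time $m^{1-1/O(c\log c)}$ for orthogonal range and partial match queries in dimension $c\log m$. Gajulapalli, Golovnev, King and Saraogi [14] matched this deterministically for partial match. Andoni, Jiang and Weinstein [4] handle partial match with $c\log m$ wildcards in any dimension. All of these test coordinates one at a time, and do not compare weighted sums. Alman and Williams [3] do compare sums, but for batches of binary queries.

We know of no earlier near-linear index that achieves a polynomial saving for exact, worst-case real queries in either setting of Theorem 1.

Several of our ingredients have precedents. The pigeonhole argument of Lemma 2 is related to the inference technique of Kane, Lovett, Moran and Zhang [16], and describing a query by a few sampled rows goes back to Babai, Frankl and Simon [7]. Lemma 4 uses Ruzsa's covering argument [24]. The Euclidean structure behind Lemma 6 is a weak, constructive form of the ellipsoid theorems of Milman and Pisier (see [23]), which we prove by reweighting in the spirit of Eldan [12]. The shrinking of balls in that lemma follows Andoni and Razenshteyn [5]. Lemma 9 combines the Johnson bound with Turán systems, which Ahle [1] used for set search. The marked trees of Section 2.4 are the simple trees of [17], built on rows instead of columns.

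### 1.4 Organization

Section 2 gives the algorithm and proves it correct, first in the narrow setting and then in the sparse one. Section 3 proves one deferred lemma and bounds the costs. Section 4 gives extensions, and Section 5 concludes.

## 2 The Algorithm

The index stores small sets of rows, called gauges. For every query, the scores on some gauge vary by little more than the scores of the best few rows do. Each gauge splits the rows into clusters, within which scores are predictable at that same scale. The query can then finish with an approximate method of constant accuracy.

### 2.1 Notation

We assume $\lambda\ge0$; a second index with negated offsets serves the other queries. Until Section 2.4, rows are points $y\in\{0,1\}^d$ with offsets $b(y)$, and a query is a function
$$f(y)=\langle x,y\rangle+\lambda b(y).$$
Of several equal rows we keep one with the largest offset. The *width* of a set $M$ is $\operatorname{wid}(M)=\max_Mf-\min_Mf$.

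The parameter $\eta\in(0,1/2]$, and those derived from it, are constants. We take $m$ large, and both $d$ and the sparsity $k$ are $\Theta(\lg m)$. The symbol $\tilde O$ hides powers of $\lg m$ and factors depending on the parameters. Constants hidden in exponents, as in $2^{O(\eta d)}$, are absolute.

Pre-processing uses three standard tools.

1. For any distribution on $\mathbb R^{O(d)}$, a sample of size $\tilde O(\pi^{-2})$ estimates the measures of all ellipsoids simultaneously, to within $\pi$ [25].
2. A bounded polytope $\{x:|\langle x,y\rangle|\le1\text{ for all }y\in Y\}$ can be sampled uniformly, up to total variation distance $m^{-C}$ for any constant $C$, in time polynomial in $|Y|$ and $d$. One rounds it with a barycentric spanner of $Y$ [6] and applies [18].
3. A linear program with $N$ non-negative variables and $O(d)$ other constraints can be solved in expected time $N^{O(1)}2^{o(d)}$ on a real RAM, by applying [21] to its dual.

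We make polynomially many random choices, and each can be made to fail with probability at most $m^{-C}$. From now on we assume that none fails.

Suppose a procedure extracts, from any non-empty set, a "good" subset containing at least a $\pi$ fraction of it. Repeating the procedure on what remains partitions a set of size $N\le m$ into at most $1+\pi^{-1}\ln N=\tilde O(1/\pi)$ good pieces. We call this *peeling*.

### 2.2 Pre-Processing

Set
$$H=\lceil 4/\eta^2\rceil,\qquad \beta=\eta/H,\qquad T=\lceil 64/\beta^2\rceil,\qquad p=\beta/(2T).$$
Then $\eta H\ge\lg(H+2)$ and $\lg(T+1)/T\le\beta/4$.

For a set $Z$ of rows and a query $f$, let $f^*=\max_Zf$. Define $\rho\ge0$ so that $f^*-\rho$ is the $\lceil2^{-pd}|Z|\rceil$-th largest score in $Z$, counting repetitions. At least $2^{-pd}|Z|$ rows have score at least $f^*-\rho$, and fewer than $2^{-pd}|Z|$ have a larger score. This $\rho$ is the scale that the query must reach.

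**Lemma 2 (Gauges).** *One can build a family of $\tilde O(2^{\beta d/2})$ subsets of $Z$, called gauges, each of size $\lceil2^{-\beta d}|Z|\rceil$, such that for every query some gauge has width at most $T\rho$.*

*Proof.* For a tuple $r=(r_1,\dots,r_T)\in Z^T$, let $M(r)$ be the set of $y\in Z$ for which there are coefficients $\alpha_z\ge0$, $z\in Z$, satisfying
$$\sum_z\alpha_z=T-1,\qquad y+\sum_z\alpha_zz=\sum_ir_i,\qquad b(y)+\sum_z\alpha_zb(z)\ge\sum_ib(r_i).$$
This set does not depend on the query, and linear programming computes it.

Fix a query, and let $S=\{y\in Z:f(y)\ge f^*-\rho\}$. If $r\in S^T$ and $y\in M(r)$, then, since $\lambda\ge0$,
$$f(y)\ge\sum_if(r_i)-(T-1)f^*\ge f^*-T\rho .$$
Thus $\operatorname{wid}(M(r))\le T\rho$.

We next show that $M(r)$ is large for at least half of the tuples in $S^T$. Divide $S^T$ into at most $(T+1)^d$ classes according to the vector $\sum_ir_i$. Say that $r'$ *dominates* $r$ if they are in the same class and $\sum_ib(r'_i)\ge\sum_ib(r_i)$. In that case every entry of $r'$ belongs to $M(r)$.

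Put $\Lambda=|S|^T/(2(T+1)^d)$, and call a tuple bad if fewer than $\Lambda$ tuples dominate it. Each class has fewer than $\Lambda$ bad tuples, because all of them dominate the bad tuple of least offset sum. Hence at least half of $S^T$ is not bad. For such a tuple, $|M(r)|^T\ge\Lambda$, and so
$$|M(r)|\ge|S|\,2^{-\beta d/4-1}\ge2^{-\beta d}|Z|.$$

A uniformly random tuple of $Z^T$ therefore lies in $S^T$ and has large $M(r)$ with probability at least $2^{-pTd-1}=2^{-\beta d/2-1}$. The set $S$ is cut from the points $(y,b(y))$ by a halfspace, so there are only $m^{O(d)}$ possibilities for it. By a union bound, $\tilde O(2^{\beta d/2})$ random tuples include a suitable one for every $S$. We keep those sampled sets $M(r)$ that are large enough, and trim each to the stated size. □

Given a gauge $M$, call $y,y'\in Z$ *close* if
$$y-y'\in H\cdot(\operatorname{conv}M-\operatorname{conv}M).$$
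This is a condition in $\mathbb R^d$, and can be tested by linear programming. Greedily choose a maximal set of *centers* in $Z$, no two of them close, and assign each row to a center close to it. The resulting parts of $Z$ are the *clusters* of $M$.

**Definition 3.** *The set $Z$, with its family of gauges, is regular if each gauge has at most $2^{\eta d}$ clusters.*

**Lemma 4.** *In any non-empty set $Z_0$ of rows one can find a regular subset of size at least $2^{-\eta d}|Z_0|$.*

*Proof.* If $Z_j$ is not regular, let $Z_{j+1}$ be one of its gauges with too many clusters, and build gauges for $Z_{j+1}$.

Write $Z^{(h)}$ for the set of all sums of $h$ elements of $Z$, with repetition allowed. For $h\le H$, the translates of $Z_{j+1}^{(h)}$ by the centers are disjoint, since two centers whose translates meet are close. These translates lie in $Z_j^{(h+1)}$, so
$$|Z_j^{(h+1)}|>2^{\eta d}\,|Z_{j+1}^{(h)}|.$$
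If none of $Z_0,\dots,Z_{H-1}$ were regular, chaining these inequalities would give
$$(H+2)^d\ge|Z_0^{(H+1)}|>2^{\eta Hd}|Z_H|\ge(H+2)^d,$$
a contradiction. Each step keeps at least a $2^{-\beta d}$ fraction of the rows, and $\beta H=\eta$. □

For a row $y$ with center $o$, fix convex combinations $z,z'$ of $M$ such that $y-o=H(z-z')$. Let $b(z)$ and $f(z)$ denote the corresponding combinations of offsets and scores, and likewise for $z'$. Define
$$\operatorname{key}(y)=b(y)-H\big(b(z)-b(z')\big).$$

**Lemma 5.** *For every query, $|f(y)-\langle x,o\rangle-\lambda\operatorname{key}(y)|\le H\operatorname{wid}(M)$.*

*Proof.* The expression inside the absolute value equals $H(f(z)-f(z'))$. □

The last ingredient is approximate, and does not use the fact that rows are binary. Its proof is in Section 3.

**Lemma 6 (Bands).** *For every constant $\theta\in(0,1/2]$ there is $\gamma_0\ge(\eta\theta)^{O(1)}$ such that a set $Y$ of $N\le m$ points in $\mathbb R^{d+1}$ can be pre-processed, in time $\tilde O(N^{O(1)}2^{O(\eta d)})$, for the following task.*

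*Given a linear function of width at most $1$ on $Y$, output a list of points, called exceptions, and pointers to stored lists, called bands. The bands partition $Y$, and the function has width at most $\theta$ on each band once the exceptions are removed. The task takes time $\tilde O(2^{O(\eta d)}+2^{-\gamma_0d}N)$.*

The *narrow index* is built as follows. Peel the rows into regular pieces using Lemma 4. For each gauge of each piece, sort each cluster by decreasing key. For every prefix of each sorted cluster, build the structure of Lemma 6 on the points $(y,b(y))$, with $\theta=1/(16HT)$.

### 2.3 Answering Queries

We run the following algorithm on every piece and return the best result.

```
    Algorithm Max(Z, f):
1     Scan the gauges of Z; let M be one of least width, and w ← wid(M),
2     If w = 0, return the best of the first rows of the clusters of M,
3     For each cluster of M, do
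4         Y ← its longest prefix over which λ·key drops by at most 2Hw,
5         Obtain exceptions and bands for Y and f/(4Hw) from Lemma 6,
6     Evaluate f on every exception, and on one non-exception
          (the sample) from every band that has one,
7     top ← the largest value found in line 6,
8     Scan every band whose sample has value at least top − w/(4T),
9     Return the best row seen in lines 6 and 8.
```

**Theorem 7.** *Max returns a row of maximum score in $Z$. Line 8 scans fewer than $2^{-pd}|Z|$ non-exceptions.*

*Proof.* If $w=0$, Lemma 5 shows that the first row of each cluster is a best row of that cluster.

Suppose $w>0$. By Lemma 5, a row beyond the prefix $Y$ scores less than the first row of its cluster. The same lemma gives $\operatorname{wid}(Y)\le4Hw$, so line 5 is valid. Each band, without its exceptions, has width at most
$$\Delta=4Hw\theta=w/(4T).$$

A best row lies in one of the prefixes. It is either an exception or belongs to a band whose sample has value at least $f^*-\Delta$. Either way it is seen, and $\mathit{top}\ge f^*-\Delta$.

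Every non-exception scanned in line 8 has score at least $\mathit{top}-2\Delta\ge f^*-3\Delta$. Lemma 2 gives $0<\Delta\le\rho/4$, so this score exceeds $f^*-\rho$. Fewer than $2^{-pd}|Z|$ rows have such a score. □

### 2.4 Arbitrarily Many Columns

Now regard rows as sets of at most $k$ columns. Let $x\ge0$, and let its support $X$ have size at most $k$. We divide the columns into a popular part, a middle part and a rare part. The narrow index handles the popular part, and we enumerate the possible intersections with $X$ in the other two. Several divisions are prepared, and the query picks one whose middle part contains little of $X$.

Let $\eta$ be a power of $1/2$, and round $k$ up to a multiple of a sufficiently large constant power of two. For an absolute integer $K\ge2$, fixed in Section 3, put
$$\varphi_1=\eta,\qquad \varphi_{i+1}=\varphi_i^K,\qquad \psi_i=2^{-14}\varphi_i^4,\qquad d_i=\frac{2k}{\psi_i},\qquad \tau_i=\frac{\eta}{i+\lg(1/\eta)}.$$
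Because the harmonic series diverges, $\tau_1+\dots+\tau_I\ge1$ for some $I=e^{O(1/\eta)}$. Let $q=\eta/\sum_{i\le I+1}\psi_i^{-1}$.

**Lemma 8.** *In any non-empty collection $Z_0$ of rows one can find a subcollection $Z$ with $|Z|\ge2^{-\eta k}|Z_0|$, and column sets $C_1\subseteq\dots\subseteq C_{I+1}$ with $|C_i|\le d_i$, such that the following holds. For every $i$ and every $y_0\in Z$, at most $2^{-qk}|Z|$ rows $y\in Z$ satisfy $|(y\cap y_0)\setminus C_i|\ge\psi_ik$.*

*Proof.* Start with $Z=Z_0$ and all $C_i$ empty. While some $i$ and $y_0$ violate the last condition, keep only the rows counted in it, and add the columns of $y_0$ to $C_i$. This lowers $|y\setminus C_i|$ by at least $\psi_ik$ for every surviving row. Hence index $i$ is used at most $1/\psi_i$ times, which gives the bound on $|Z|$.

Finally, replace $C_i$ by $C_1\cup\dots\cup C_i$. This preserves the condition, and the union has at most $2k/\psi_i$ columns. □

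**Lemma 9.** *For $Z$ as in Lemma 8 and each $i\le I+1$, there is a constant $\zeta\ge(q\varphi_i)^{O(1)}$ and a table, built in time $\tilde O(2^{\eta k}|Z|)$, with the following property. Given $X$, a superset of the rows with $|(y\cap X)\setminus C_i|\ge\varphi_ik$ can be listed in time $\tilde O(2^{\eta k}+2^{-\zeta k}|Z|)$.*

*Proof.* Write $\varphi=\varphi_i$ and $\omega=\varphi^2/64$, so that $\psi_i=\omega^2/4$. Pad $X\setminus C_i$ with unused columns to a set $X'$ of size $k$. Call a row *rich* if it contains at least $\omega k$ columns of $X'$.

There cannot be $2/\omega$ rich rows that pairwise share fewer than $\psi_ik$ columns of $X'$. By inclusion and exclusion, they would cover at least $2k-k/2$ of its columns. A maximal such family therefore has fewer than $2/\omega$ members, and every rich row shares at least $\psi_ik$ columns of $X'$ with one of them. By Lemma 8, at most $(2/\omega)2^{-qk}|Z|$ rows are rich.

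Put $j=\zeta k$ and $s=2j/\varphi$, where $\zeta$ is the largest power of $1/2$ small enough to ensure, for all large $k$,
$$s\le\varphi k/2,\qquad 2^s\binom ks\le2^{\eta k},\qquad (4e/\varphi)^j\le2^{qk}.$$
For each $j$-set $S$ contained in some row, store the list $Z_S=\{y\in Z:S\subseteq y\}$. Define the *cost* of an $s$-set to be the sum of $|Z_S|$ over its $j$-subsets $S$.

Start with $R=X'$. While $|R|\ge\varphi k/2$, find a cheapest $s$-subset of $R$ by trying all of them. Output the lists of its $j$-subsets, and remove it from $R$. There are at most $k/s$ rounds. A row with at least $\varphi k$ columns in $X'$ has at least $\varphi k/2$ in the removed sets. It therefore has at least $j$ in one of them, and is listed.

A random $j$-subset of $R$ lies in a given non-rich row with probability at most $(2\omega/\varphi)^j=(\varphi/32)^j$. Since $\binom sj\le(2e/\varphi)^j$, the average cost of an $s$-subset of $R$ is at most
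$$\Big(\frac{2e}{\varphi}\Big)^j\Big[\Big(\frac{\varphi}{32}\Big)^j+\frac2\omega\,2^{-qk}\Big]|Z|=\tilde O(2^{-j}|Z|).$$
The cheapest subset costs no more than this. □

For $i\le I$, the middle part is $W_i=C_{i+1}\setminus C_i$. Place its columns at distinct leaves of $k$ complete binary trees of height $h_i=\lg(d_{i+1}/k)$.

A row marks each node whose subtree contains one of its columns. Its *fringe* consists of the marked leaves, together with the unmarked nodes that are roots or have a marked parent. Each fringe element records its node and whether it is marked. The fringe has at most $k(h_i+2)$ elements, and exactly one on each root-to-leaf path.

The *signature* of a row is the set of its fringe elements on the paths to the columns of $X\cap W_i$. It determines which of these columns the row contains. A *candidate signature* is formed by choosing one of the $h_i+2$ possible elements on each such path. The only candidate signature contained in the fringe of a row is that row's own signature.

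Let $F$ be a set of at most $\tau_ik$ possible fringe elements, and let $S$ be a set of fewer than $\varphi_{i+1}k$ columns outside $C_{i+1}$. Define the *cell*
$$Z(i,F,S)=\{y\in Z:\ F\text{ is contained in the fringe of }y,\ S\subseteq y\}.$$

To build the *sparse index*, peel the rows using Lemma 8, and build the tables of Lemma 9 for each piece. For each non-empty cell, build a narrow index on its rows restricted to $C_i$, keeping their offsets. That index uses dimension $d_i$ and parameter $\eta_i=\eta k/d_i$. A query runs the following algorithm on every piece and returns the best result.

```
    Algorithm Sparse(Z, x, λ):
1     Choose i ≤ I with |X ∩ W_i| ≤ τ_i k,
2     Score the rows listed by Lemma 9 for X and index i + 1,
3     For each candidate signature F,
          and each S ⊆ X \ C_{i+1} with |S| < φ_{i+1} k, do
4         If Z(i, F, S) is not empty, query its narrow index with λ
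              and x restricted to C_i, and score the row returned,
5     Return the best row scored.
```

**Theorem 10.** *If $x\ge0$, Sparse returns a row of maximum score in $Z$.*

*Proof.* The sets $W_i$ are disjoint and $\sum_{i\le I}\tau_i\ge1$, so line 1 succeeds.

Let $y^*$ be a best row, and put $S=(y^*\cap X)\setminus C_{i+1}$. If $|S|\ge\varphi_{i+1}k$, line 2 scores $y^*$. Otherwise, line 4 visits the cell given by $S$ and the signature of $y^*$. Let $y$ be the row returned there.

On $C_i$, with the offset included, $y$ scores at least as much as $y^*$. On $W_i$ the two rows score the same. Outside $C_{i+1}$, the row $y$ contains $S$ and all weights are non-negative, so again it scores at least as much. □

## 3 Analysis

We first prove Lemma 6. A query of small width may have enormous Euclidean length, so the proof begins by finding better coordinates.

**Lemma 11.** *Let $X$ and $Y$ be finite multisets in a Euclidean space of dimension at most $D$, affinely spanned by $Y$. Suppose $|\langle x,y\rangle|\le1$ for all $x\in X$ and $y\in Y$, and let $a\ge1$. In time $(aD)^{O(1)}(|X|+|Y|)$, one can find $u\in\operatorname{conv}X$, $v\in\operatorname{conv}Y$ and a positive definite matrix $Q$ such that*
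$$(x-u)^{\mathsf T}Q(x-u)\le(8D/a)^2\qquad\text{and}\qquad(y-v)^{\mathsf T}Q^{-1}(y-v)\le1$$
*hold for at least an $e^{-4a}/4$ fraction of $X$ and of $Y$, respectively.*

*Proof.* We maintain strictly positive distributions $\mu$ on $X$ and $\nu$ on $Y$, initially uniform. Denote their means by $u,v$ and their covariance matrices by $\Sigma,\Gamma$. The matrix $\Gamma$ is positive definite. Write $\mathrm{KL}(\cdot)$ for relative entropy with respect to the uniform distribution, in natural units, and put
$$\Phi=a\langle u,v\rangle-\mathrm{KL}(\mu)-\mathrm{KL}(\nu).$$
Initially $\Phi\ge-a$, and always $\Phi\le a$.

We stop when $\Sigma\preceq(4/a)^2\Gamma^{-1}$. Otherwise, symmetric Gaussian elimination finds a vector $z$ with $z^{\mathsf T}\Gamma^{-1}z=1$ and $\sigma=(z^{\mathsf T}\Sigma z)^{1/2}>4/a$. Define
$$g(x)=\frac{\langle x-u,z\rangle}{\sigma},\qquad \xi=\mathbb E_\mu[g(x)x],\qquad \sigma'=(\xi^{\mathsf T}\Gamma\xi)^{1/2},\qquad h(y)=\frac{\langle\xi,y-v\rangle}{\sigma'}.$$
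By Cauchy–Schwarz, $\sigma'\ge\langle\xi,z\rangle=\sigma$. Both $g$ and $h$ have mean zero and variance one. Moreover,
$$|\langle x-u,z\rangle|\le\big(\operatorname{Var}_\nu\langle x-u,y\rangle\big)^{1/2}\le2,\qquad |\langle\xi,y-v\rangle|\le2\,\mathbb E_\mu|g|\le2 .$$
Thus $|g|,|h|<a/2$, and $\mu_\pm=(1\pm g/a)\mu$ and $\nu_\pm=(1\pm h/a)\nu$ are strictly positive distributions.

Average the change in $\Phi$ over the two choices $(\mu_+,\nu_+)$ and $(\mu_-,\nu_-)$. The first term of $\Phi$ grows by
$$\frac1a\big\langle\xi,\mathbb E_\nu[h(y)y]\big\rangle=\frac{\sigma'}a>\frac4{a^2}.$$
Since $\mu$ is the average of $\mu_+$ and $\mu_-$, the average growth of $\mathrm{KL}(\mu)$ equals the average relative entropy of $\mu_\pm$ with respect to $\mu$. This is at most $\mathbb E_\mu[g^2]/a^2=1/a^2$. The same holds for $\nu$. One of the two choices therefore raises $\Phi$ by more than $2/a^2$, and we take it. The process stops within $a^3$ steps.

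At the end,
$$\mathbb E_\mu(x-u)^{\mathsf T}\Gamma(x-u)=\operatorname{tr}(\Sigma\Gamma)\le16D/a^2,\qquad \mathbb E_\nu(y-v)^{\mathsf T}\Gamma^{-1}(y-v)\le D.$$
Take $Q=2D\Gamma$. By Markov's inequality, the two required inequalities hold with probability at least $1/2$ under $\mu$ and $\nu$, respectively.

Because $\Phi\ge-a$, both relative entropies are at most $2a$. If a set of probability at least $1/2$ contains a fraction $\pi$ of the points, the relative entropy is at least $\frac12\ln(1/\pi)-\ln2$. Hence $\pi\ge e^{-4a}/4$. □

*Proof of Lemma 6.* By peeling, it suffices to build the structure on a subset $Z\subseteq Y$ of relative size $2^{-O(\eta d)}$. A single point needs no structure. Otherwise, translate $Y$ so that it contains the origin, and work in its linear span, projecting queries onto that span. Every permitted query lies in the bounded symmetric polytope
$$B=\{x:|\langle x,y\rangle|\le1\text{ for all }y\in Y\}.$$

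*Coordinates.* Put $D=d+1$ and $a=\eta D$. Apply Lemma 11 to $Y$ and a uniform sample of $\tilde O(e^{8a})$ points of $B$. Change coordinates on points, and dually on queries, so that $Q$ becomes the identity. Inner products are unchanged.

Now an $e^{-4a}/4$ fraction of $Y$ lies within distance $1$ of $v$; let $Z$ initially be this subset. Since the sample estimates the measures of all ellipsoids, the set
$$G=\{x\in B:\|x-u\|\le8/\eta\}$$
has volume at least $e^{-4a}\operatorname{vol}(B)/8$.

*Anchors.* For every $x\in B$, the translate $\eta x+G$ lies in $(1+\eta)B$ and occupies at least an $e^{-5a}/8$ fraction of it. It also lies in the ball of radius $8/\eta$ about $\eta x+u$. A sample of $\tilde O(2^{O(\eta d)})$ points of $(1+\eta)B$ therefore meets every one of these balls.

For each sampled point $z$, store the *anchor* $(z-u)/\eta$. Every anchor lies in $(3/\eta)B$, and every $x\in B$ is within distance $L=8/\eta^2$ of an anchor.

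*Directions.* Split the coordinates into at most $\ell=\lceil1/\eta\rceil$ blocks of size at most $\lceil\eta D\rceil$. Let $U$ be the union of symmetric $1/2$-nets of the unit spheres of the blocks. Sampling gives such a set of size $\tilde O(2^{O(\eta d)})$.

Subtracting from a vector in one block its projection on the nearest net direction at least halves its length. Repeat this $J=\lceil\lg(8L/\theta)\rceil$ times per block. Every vector $\xi$ with $\|\xi\|\le L$ is then written as
$$\xi=\sum_i\alpha_iu_i+\xi',\qquad u_i\in U,\qquad \sum_i|\alpha_i|\le2\sqrt\ell\,L,\qquad\|\xi'\|\le\theta/8,\tag{1}$$
with at most $\ell J$ terms in the sum.

*Exceptions.* Put $\kappa=\theta/(16\sqrt\ell\,L)$ and $\gamma_0=\eta\kappa^2$. For $u'\in U$, let
$$E(u')=\{y\in Z:\langle u',y-v\rangle>\kappa\}.$$
While some $E(u')$ has more than $2^{-\gamma_0d}|Z|$ points, replace $Z$ by $E(u')$ and $v$ by $v+\kappa u'$. Each step lowers $\|y-v\|^2$ by more than $\kappa^2$ for every surviving point. There are thus at most $1/\kappa^2$ steps, and at least a $2^{-\eta d}$ fraction of the points survives.

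Store all the final lists $E(u')$. For each anchor $x_0$, also store a partition of $Z$ into $O(1/(\eta\theta))$ lists, on each of which $\langle x_0,y\rangle$ varies by at most $\theta/2$.

*Query.* Given $x$, scan the anchors to find $x_0$ within distance $L$. Decompose $\xi=x-x_0$ as in (1). Return the lists of $x_0$ as the bands, and the points of all the lists $E(\pm u_i)$ as the exceptions. Every other point of $Z$ satisfies
$$|\langle\xi,y-v\rangle|\le2\sqrt\ell\,L\kappa+\theta/8=\theta/4 .$$
The width of a band without its exceptions is therefore at most $\theta/2+2\cdot\theta/4=\theta$.

There are at most $2\ell J\,2^{-\gamma_0d}|Z|$ exceptions, and the rest of the query takes time $\tilde O(2^{O(\eta d)})$. Summing over the peeled pieces gives the query bound. Each construction step takes time $\tilde O(N^{O(1)}2^{O(\eta d)})$, as required. □

**Theorem 12.** *There is $\gamma=\gamma(\eta)$ with $\eta^{O(1)}\le\gamma\le\eta$ such that the narrow index on $N\le m$ rows has size and expected construction time $\tilde O(N^{O(1)}2^{O(\eta d)})$, and query time*
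$$\tilde O\big(2^{O(\eta d)}+2^{-\gamma d}N\big).$$

*Proof.* There are $\tilde O(2^{\eta d})$ pieces. Finding one takes at most $H$ rounds of building gauges and clusters. Each piece has $\tilde O(2^{\beta d/2})$ gauges, and each gauge has at most $N$ prefixes. The construction bound follows from Lemma 6 and the cost of linear programming.

On a piece $Z$, line 1 of Max takes time $\tilde O(2^{\beta d/2}+2^{-\beta d/2}|Z|)$. There are at most $2^{\eta d}$ clusters. Their prefixes are disjoint and are found by binary search. By Lemma 6, lines 2–7 therefore take time $\tilde O(2^{O(\eta d)}+2^{-\gamma_0d}|Z|)$. Here we mark the exceptions, and charge to them the cost of skipping over them in a band. By Theorem 7, line 8 adds $\tilde O(2^{-pd}|Z|)$.

Take $\gamma=\min(p,\gamma_0)$, which is at most $\beta/2$, and sum over the pieces. All the parameters are polynomially related to $\eta$. □

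**Theorem 13.** *There is $\gamma'>0$ with $1/\gamma'\le\exp\exp\exp(O(1/\eta))$ such that the sparse index on $N\le m$ rows has size and expected construction time $\tilde O(N^{O(1)}2^{O(\eta k)})$, and query time*
$$\tilde O\big(2^{O(\eta k)}+2^{-\gamma'k}N\big).$$

*Proof.* Let $\gamma_i=\gamma(\eta_i)$. Since $\eta_i=\eta\psi_i/2\ge\varphi_i^{20}$, we have $\gamma_i\ge\varphi_i^{O(1)}$. We may therefore fix the absolute constant $K$ so that
$$\varphi_{i+1}\lg(e/\varphi_{i+1})\le\gamma_i/2\qquad\text{for all }i.$$
A set of at most $k$ columns then has at most $2^{\gamma_ik/2}\le2^{\eta k}$ subsets of size below $\varphi_{i+1}k$.

We have $h_i=15+4K^i\lg(1/\eta)$, so $\lg(e(h_i+2)/\tau_i)=O(i+\lg(1/\eta))$. The number of subsets of a fringe with at most $\tau_ik$ elements is thus at most
$$\big(e(h_i+2)/\tau_i\big)^{\tau_ik}=2^{O(\eta k)}.$$
The same bound holds for the number of candidate signatures. Hence a row belongs to $\tilde O(2^{O(\eta k)})$ cells, and a query visits $2^{O(\eta k)}$ cells in each piece. Cells and lists are located by binary search on their names. As $\eta_id_i=\eta k$, Theorem 12 gives the construction bound.

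A row lies in visited cells for only one signature $F$, and for at most $2^{\gamma_ik/2}$ sets $S$. The visited cells of a piece $Z$ therefore have total size at most $2^{\gamma_ik/2}|Z|$. Since $d_i\ge k$, all executions of line 4 of Sparse together take time
$$\tilde O\big(2^{O(\eta k)}+2^{-\gamma_id_i}2^{\gamma_ik/2}|Z|\big)=\tilde O\big(2^{O(\eta k)}+2^{-\gamma_ik/2}|Z|\big).$$
Lemma 9 bounds line 2.

Let $\gamma'$ be the least of the constants $\gamma_i/2$ and the constants $\zeta$ of Lemma 9, and sum over the $\tilde O(2^{\eta k})$ pieces. We have $\gamma'\ge\varphi_{I+1}^{O(1)}$, where $\varphi_{I+1}=\eta^{K^I}$ and $I=e^{O(1/\eta)}$. □

*Proof of Theorem 1.* By padding, take $d$ or $k$ to be $c\lg m+O(1)$. Divide the rows into groups of at most $N=\lceil m^{\varepsilon/C}\rceil$, where $C$ is a large absolute constant. Choose $\eta=\Theta(\varepsilon/c)$ so that the factors $2^{O(\eta d)}$ or $2^{O(\eta k)}$ in Theorems 12 and 13 are at most $\sqrt N$. Build the appropriate index on each group. Each has size and expected construction time $O(m^{\varepsilon})$.

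Let $\bar\gamma$ be $\gamma$ in the narrow setting and $\gamma'$ in the sparse setting. Finding the maximum of every group takes total time
$$\tilde O\big(m/\sqrt N+m^{1-c\bar\gamma}\big).$$
This is $O(m^{1-\delta})$ for $\delta=\frac12\min(\varepsilon/(2C),\,c\bar\gamma)$.

To list the rows of score at least $t$, scan each group whose maximum reaches $t$. There are at most $r$ such groups, so this adds $O(rm^\varepsilon)$ time.

Each random choice, when it succeeds, serves every query. A union bound over these choices gives the stated probability. □

## 4 Extensions

The dictionary may change. Keep $\lceil m/N\rceil$ groups of capacity $N$, where $m$ is an upper bound on the number of rows. Inserting or deleting a row rebuilds one group, in expected time $O(m^\varepsilon)$ and with failure probability below any fixed inverse power of $m$.

The query bound applies to each position of a sliding window, even when an adversary who knows the index chooses the text. We do not reuse work between positions. In the worst case such reuse could save only a factor $O(k)$, since any $k$-sparse query can be reached from any other by changing $2k$ coordinates.

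The narrow setting also covers non-negative integer data in which coordinate $j$ has $\ell_j$ bits and $\sum_j\ell_j=O(\log m)$. Give each bit its own column, and multiply the query weight by the corresponding power of two. With offsets $-\|y\|^2/2$, this finds the exact Euclidean nearest neighbor of any real point.

Finally, the offsets make the result non-trivial even when the rows are all of $\{0,1\}^d$.

**Corollary 14.** *For some absolute $\delta>0$, a real quadratic polynomial can be maximized over $\{0,1\}^n$, with high probability, in expected time $O(2^{(1-\delta)n})$ on a real RAM.*

*Proof.* Split the variables into halves $u$ and $y$. The polynomial has the form $g(u)+\langle x(u),y\rangle+b(y)$. Index all values of $y$ by Theorem 1, with $c=1$ and $\varepsilon=1/2$, and make one query for each value of $u$. □

A bound of this form also follows from the reduction of Williams [26] and the recent subcubic algorithms for shortest paths [2, 13]. The proof here uses no fast matrix multiplication.

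## 5 Conclusion

We have given a near-linear index that finds the largest entry of $Ax$ exactly, with a polynomial saving in the worst case. It applies to arbitrary real queries when $A$ is binary with logarithmically many columns. With any number of columns, it applies when rows and queries are logarithmically sparse and the weights are non-negative. In neither case does the number of arithmetic operations depend on the precision of the weights.

### 5.1 Future Work

The savings proved here are far too small for practical use. It would be particularly valuable to make $\delta$ polynomial in $\varepsilon/c$ in the sparse setting. We also do not know how to allow negative weights there; non-negativity is used only for the rare columns in Theorem 10. Deterministic pre-processing in near-linear time remains open as well.

## References

[1] T. D. Ahle. Optimal Las Vegas locality sensitive data structures. In *FOCS*, 2017.

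[2] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[3] J. Alman and R. Williams. Probabilistic polynomials and Hamming nearest neighbors. In *FOCS*, 2015.

[4] A. Andoni, S. Jiang, and O. Weinstein. A framework for building data structures from communication protocols. arXiv:2506.20761, 2025.

[5] A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. In *STOC*, 2015.

[6] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. In *STOC*, 2004.

[7] L. Babai, P. Frankl, and J. Simon. Complexity classes in communication complexity theory. In *FOCS*, 1986.

[8] A. Z. Broder, D. Carmel, M. Herscovici, A. Soffer, and J. Zien. Efficient query evaluation using a two-level retrieval process. In *CIKM*, 2003.

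[9] T. M. Chan. Orthogonal range searching in moderate dimensions: k-d trees and range trees strike back. In *SoCG*, 2017.

[10] T. Christiani and R. Pagh. Set similarity search beyond MinHash. In *STOC*, 2017.

[11] E. Cohen and D. D. Lewis. Approximating matrix multiplication for pattern recognition tasks. In *SODA*, 1997.

[12] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176, 2020.

[13] N. Fischer, A. Polak, and J. Schmidt. Real-to-integer reduction for all-pairs shortest paths. arXiv:2611.04847, 2026.

[14] K. Gajulapalli, A. Golovnev, S. King, and S. Saraogi. Online orthogonal vectors revisited. arXiv:2605.04798, 2026.

[15] H. Jégou, M. Douze, and C. Schmid. Product quantization for nearest neighbor search. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 33(1), 2011.

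[16] D. M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. In *FOCS*, 2017.

[17] K. Levchenko, J. Ma, Z. Xiao, and Y. Zhang. Incremental sparse binary vector similarity search in high-dimensional space. Manuscript.

[18] L. Lovász and S. Vempala. Hit-and-run from a corner. *SIAM Journal on Computing*, 35(4), 2006.

[19] H. Ly, E. Soljanin, and M. Schleppy. Universal maximum likelihood (list) decoding via fast vector-matrix multiplication. arXiv:2510.21414, 2025.

[20] J. Matoušek. Reporting points in halfspaces. *Computational Geometry*, 2(3), 1992.

[21] J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16, 1996.

[22] S. Meiser. Point location in arrangements of hyperplanes. *Information and Computation*, 106(2), 1993.

[23] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

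[24] I. Z. Ruzsa. An analog of Freiman's theorem in groups. *Astérisque*, 258, 1999.

[25] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2), 1971.

[26] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.
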